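# The Exact Optimal Order of Reduced Hessian Methods for Problems with $m$ Equality Constraints

Claude

*Autonomous unpublished manuscript*

**Summary.** Powell's criterion gives 2-step Q-superlinear convergence for SQP methods that know the Hessian of the Lagrangian only on the null space of the constraint Jacobian. We determine how fast any deterministic method can be if it receives this information at one point per step and has unlimited memory. For problems with $m$ equality constraints, Lipschitz continuous Hessians and a regular minimizer, the best R-order that can be guaranteed locally and uniformly in the number of variables is the root $p\in(\sqrt2,2)$ of
$$(p^m-1)(p^2-2)=p(2-p).$$
For one constraint, $p=1.675\ldots$. We also find the exact order, for every $m$, when the projected or the full Hessians of the individual constraints are available. In each case a lower bound for all such methods is matched by a secant modification of the SQP iteration.

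**Subject classification:** AMS(MOS): 65K05, 90C55, 90C60.

## 1. Introduction

We consider the nonlinear program
$$(P)\qquad \min f(x)\quad\text{subject to}\quad g(x)=0,$$
where $f:\mathbf R^n\to\mathbf R$ and $g:\mathbf R^n\to\mathbf R^m$ are of class $C^2$ and $1\le m<n$. Let $W(x,u)$ be the Hessian with respect to $x$ of the Lagrangian $f(x)+u^Tg(x)$. With $^+$ denoting the Moore–Penrose inverse, put
$$A(x):=Dg(x),\qquad P(x):=I-A(x)^+A(x),\qquad u(x):=-(A(x)^+)^T\nabla f(x),$$
$$H(x):=P(x)\,W(x,u(x))\,P(x).$$
Thus $H(x)$ is the reduced Hessian at the least squares multiplier. Norms are Euclidean norms or the induced norms of multilinear maps.

The class $\mathcal K(m,K,\rho)$ consists of the problems with $m$ constraints, in any number of variables, that have a Kuhn-Tucker (K.-T.) pair $(x_*,u_*)$ with $\|x_*\|\le\rho$ and the following properties. A star indicates evaluation at this pair.

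(A) 1) rank $A_*=m$ and $\|A_*^+\|\le K$.

2) $s^TW_*s\ge\|s\|^2/K$ whenever $A_*s=0$.

3) For $\|x-x_*\|\le1$, the norms of $\nabla f(x)$, $Dg(x)$, $f''(x)$, $g''(x)$ are at most $K$, and
$$\|f''(x)-f''(x_*)\|,\ \ \|g''(x)-g''(x_*)\|\le K\|x-x_*\|.$$

This is a quantitative form of the hypotheses of Stoer and Tapia [14], including the second order sufficient condition. They derive two results from the Jacobian of the SQP iteration function at $x_*$: the Boggs-Tolle-Wang characterization [3] of Q-superlinear convergence, and Powell's criterion [11] for 2-step Q-superlinear convergence. The first involves the block $PW$ of the Hessian and the second only $PWP$. With the exact reduced Hessian and no cross term $PW(I-P)$, the iteration function is
$$\Phi(x):=x-A(x)^+g(x)-H(x)^+\nabla f(x).\tag{1.1}$$
It converges 2-step quadratically, hence with R-order at least $\sqrt2$.

Byrd [5] and Yuan [16] showed by examples that such an iteration need not be Q-superlinear. Their examples concern particular iterations. A method with memory can estimate the cross term from earlier points, as in Nocedal and Overton [9] and Biegler, Nocedal and Schmid [2]. It can also spend additional evaluations of $g$, as in Coleman and Conn [7] and Byrd [6]. We ask for the best order per evaluation that any such device can achieve.

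An *evaluation of level* $\nu$ at $x$ returns $f(x)$, $g(x)$, $\nabla f(x)$, $Dg(x)$ and, in addition,

- for $\nu=1$: $H(x)$;
- for $\nu=2$: $Pf''P$ and all $Pg_i''P$ at $x$;
- for $\nu=3$: $Pf''P$ and all the full Hessians $g_i''$ at $x$.

A *method of level* $\nu$ is any deterministic rule that computes $x_k$ from $n$, $m$ and the evaluations at $x_0,\dots,x_{k-1}$. This includes every SQP method whose matrices and stepsizes are computed from such data, with trial points counted as iterates.

For $\nu=1,2,3$ let $(\sigma,\tau):=(2,0),(1,1),(3,0)$, respectively. Let $p_\infty$ be the positive root of $p^2=\sigma+\tau p$, and define $p=p_\nu(m)\in(p_\infty,2)$ by
$$(p^m-1)(p^2-\sigma-\tau p)=p(2-p).\tag{1.2}$$
On $[p_\infty,2]$ the left side increases from $0$ and the right side decreases to $0$, so the root exists and is unique. With $b:=\sigma+\tau p$ we have
$$p^m(p^2-b)=2p-b,\qquad p<2\le b\le3,\qquad b<2p.\tag{1.3}$$

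We will prove that, for $K\ge2$ and small $\rho$, *the least worst-case error on $\mathcal K(m,K,\rho)$ after $N$ evaluations of level $\nu$ lies between $\exp(-c_2p^N)$ and $\exp(-c_1p^N)$*, with positive constants $c_1,c_2$ independent of $N$. Some values of $p$ are:

| | $m=1$ | $m=2$ | $m=3$ | $m\to\infty$ |
|---|---|---|---|---|
| $\nu=1$ | 1.675 | 1.569 | 1.515 | $\sqrt2$ |
| $\nu=2$ | 1.802 | 1.722 | 1.680 | $(1+\sqrt5)/2$ |
| $\nu=3$ | 1.834 | 1.783 | 1.759 | $\sqrt3$ |

The lower bound for $N$ evaluations uses $m+N+3$ variables. We do not determine the optimal order when $n$ is held fixed as $N\to\infty$.

Optimal orders for given information were studied for equations by Brent, Winograd and Wolfe [4] and by Woźniakowski [15]. Lower bounds of size $\log\log(1/\delta)$ on the number of evaluations needed for accuracy $\delta$ are known up to constant factors. See Nemirovsky and Yudin [8], Arjevani, Shamir and Shiff [1], and, for feasibility in constrained problems, Shi and Wang [13]. From [8] and [1] we take the idea of modifying the problem along directions orthogonal to all earlier points. To obtain the exact order, we also follow the eigenvalues of an ellipsoid that describes what the method does not yet know about the solution and the cross term.

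## 2. A Family of Indistinguishable Problems

In this section we fix a method of level $\nu$ and construct, in stages, a problem on which it is slow. The letter $C$ denotes absolute constants; they do not depend on $n$, $m$, the stage or the method.

Write $x=(y,z)\in\mathbf R^m\times\mathbf R^{n-m}$ and $\|F\|_3:=\max_{0\le r\le3}\sup_x\|D^rF(x)\|$. All our problems have the form
$$f(x)=\tfrac12\|z\|^2+F(x),\qquad g(x)=y+G(x),\qquad \|F\|_3,\ \|G\|_3\le\rho_0,\tag{2.1}$$
where $F$ and $G$ are $C^\infty$ and vanish outside the unit ball.

**Lemma 1.** *If the absolute constant $\rho_0$ is small enough, the following holds.*

(i) *A problem (2.1) has exactly one K.-T. point $x_*$. This point is its global solution and satisfies (A) with $K=2$. The function $u(x)$ is bounded by $C$ and has Lipschitz constant $C$.*

(ii) *If increments $\Delta F,\Delta G$ lead to another problem (2.1), the solution moves by at most*
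$$C\big(\|\Delta G(x_*)\|+\|D\Delta G(x_*)\|+\|\nabla\Delta F(x_*)\|\big).$$

(iii) *If moreover $\Delta G=0$ and $\nabla\Delta F(x_*)=-3he$, where $h>0$ and $e$ is a unit vector in $0\times\mathbf R^{n-m}$, then the new solution is within distance $h$ of $x_*+3he$.*

*Proof:* The K.-T. points are the zeros of
$$\Theta(x):=x+\big(G,\ \nabla_zF-D_zG^T(I+D_yG)^{-T}\nabla_yF\big)(x).$$
The map $\Theta(x)-x$ has supremum and Lipschitz constant at most $C\rho_0\le\frac14$. Hence $\Theta$ has a unique zero $x_*=O(\rho_0)$, and for every point $c$,
$$\|x_*-c+\Theta(c)\|\le\tfrac13\|\Theta(c)\|.$$
Applied to the new problem, with $c$ the old solution, this gives (ii) and (iii).

The function $f$ is coercive on the feasible set and $Dg$ has full rank everywhere, so $x_*$ is the global solution. Property (A) follows from $Dg=(I,0)+O(\rho_0)$, $u_*=O(\rho_0)$ and $W_*=\operatorname{diag}(0,I)+O(\rho_0)$. Finally $u=-(AA^T)^{-1}A\nabla f$, and the unbounded term $z$ of $\nabla f$ enters only through $D_zG\,z$, which vanishes outside the unit ball. This proves the assertion on $u$. ∎

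The next lemma is needed only for $\nu=1$. It uses Shepard's interpolation formula [12].

**Lemma 2.** *Consider a problem (2.1), unit vectors $e\in\mathbf R^n$ and $v\in\mathbf R^m$, and points $x_0,\dots,x_{k-1}$, $k\ge1$, at which $\zeta(x):=e^Tx$ vanishes. There is a $C^\infty$ function $U$ with*
$$U(x_i)=v^Tu(x_i),\qquad |U|\le C,\qquad \|\nabla U\|\le Ck,$$
*such that the derivatives of $\zeta^2U$ of orders $0$ to $3$ are bounded by $Ck$ on the unit ball.*

*Proof:* Discard repeated points and put
$$d_i:=\|x-x_i\|,\qquad \phi_i:=d_i^{-2}\Big/\sum_jd_j^{-2},\qquad U:=\sum_i\phi_i\,v^Tu(x_i).$$
Clearing denominators shows that the $\phi_i$ are rational functions without poles and that $\phi_i(x_j)=\delta_{ij}$. Also $|U|\le C$.

Let $x$ be different from all the $x_j$, and let $d=d_i$ be the least of the $d_j$. For $r\le3$ we have $\|D^r(d_j^{-2})\|\le Cd_j^{-2}d^{-r}$, and therefore $\|D^r\phi_j\|\le C\phi_jd^{-r}$. Moreover $\sum\phi_j=1$, $\|u(x_j)-u(x_i)\|\le Cd_j$ and $\phi_jd_j\le d$. Hence
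$$\|D^rU(x)\|\le Ck\,d^{1-r},\qquad r=1,2,3.$$
Since $|\zeta(x)|\le d$, the product rule gives the stated bounds at $x$. They hold at the $x_j$ by continuity. ∎

We now describe the construction. Let $\epsilon>0$ be small, put $\epsilon_k:=\epsilon^{k+1}$, and assume $n\ge m+N+3$. There are stages $k=0,\dots,N$. We begin with $F=G=0$ and the closed unit ball $B_{-1}$, with center $c_{-1}=0$ and radius $h_{-1}=1$.

At the start of stage $k$ we have a problem (2.1) and the points $x_0,\dots,x_k$ that the method generates for it. For $0\le j<k$ we also have closed balls $B_j$ with centers $c_j$ and radii $h_j$, and functions $\zeta_j(x)=e_j^Tx$ with $\|e_j\|=1$. They satisfy
$$\zeta_j(x_i)=0\ \ (i\le j),\qquad h_j\le\zeta_j\le5h_j\ \text{ on }B_j,\qquad B_j\subset\tfrac12B_{j-1},\qquad h_j\le2\epsilon h_{j-1},\tag{2.2}$$
where $\frac12B$ is the concentric ball of half the radius. The solution of the current problem is $c_{k-1}$. Stage $k$ will change the problem without changing the evaluations at $x_0,\dots,x_{k-1}$. It therefore does not change $x_0,\dots,x_k$.

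Each ball $B_j$ carries an open interval $I_j$, initially $(h_j/2,h_j)$. If at the start of stage $k$ the number $\|x_k-c_j\|$ lies in $I_j$, we split $I_j$ there and keep a longest part. Then $|I_j|\ge2^{-k-2}h_j$. By rescaling a fixed $C^\infty$ step function we obtain a function $\chi_j$ of $\|x-c_j\|$ which is $1$ below $I_j$, is $0$ above $I_j$, and satisfies
$$\|D^r\chi_j\|\le C(2^k/h_j)^r,\qquad r\le3.$$
For $i\le k$ we have $\chi_j(x_i)\in\{0,1\}$ and $\nabla\chi_j(x_i)=0$, and these values persist at later stages. By (2.2), $\chi_j(x_i)=0$ if $i\le j$.

Identify a vector $\alpha=(\eta,\ell)\in\mathbf R\times\mathbf R^m$ with the affine function $\alpha(y)=\eta+\ell^Ty$, and put $D_j:=\operatorname{diag}(h_j^2,h_jI_m)$. For $\xi=(\xi_{-1},\dots,\xi_{k-1})$ with $\xi_j\in\mathbf R^{m+1}$, define
$$\psi_\xi(x):=\sum_{j=-1}^{k-1}\chi_j(x)\,(D_j\xi_j)\big(g(x)\big),\qquad S\xi:=\sum_{j=-1}^{k-1}D_j\xi_j,$$
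$$V_k:=\{\xi:\ \psi_\xi(x_i)=0\text{ for }0\le i<k\}.$$
Here $g$ is the current constraint function. On $\frac12B_{k-1}$ we have $\psi_\xi=(S\xi)\circ g$. The linear condition $\psi_\xi(x_i)=0$ involves only the $\xi_j$ with $j<i$, and it does not change after stage $i$.

**Lemma 3.** *Suppose that the current problem has the form (2.1) and has its solution $c$ in $B_{k-1}$. Let $\zeta(x)=e^Tx$, $\|e\|=1$, vanish at $x_0,\dots,x_{k-1}$ and satisfy $|\zeta(c)|\le5h_{k-1}$. Let $\xi\in V_k$ with $\|\xi\|\le1$.*

*Then $\omega:=\zeta\psi_\xi$ vanishes outside the unit ball, $\|\omega\|_3\le C16^k$, and*
$$\omega=0,\qquad\nabla\omega=0,\qquad P\omega''P=0\qquad\text{at }x_0,\dots,x_{k-1}.$$

*Proof:* On $B_j$ we have $\|x-c\|\le2h_j$, so $|\zeta|\le7h_j$ and $\|g\|\le4h_j$. For $r\le3$, the $r$-th derivatives of $\zeta$ and of $(D_j\xi_j)\circ g$ are therefore bounded on $B_j$ by $Ch_j^{1-r}$ and $Ch_j^{2-r}$, respectively. The $j$-th term of $\omega$ thus has $r$-th derivative at most $C8^kh_j^{3-r}\le C8^k$, and there are $k+1$ terms.

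At $x_i$ both factors of $\omega$ vanish. Hence $\omega$ and $\nabla\omega$ vanish there, and $\omega''=e\nabla\psi_\xi^T+\nabla\psi_\xi e^T$. Since all $\nabla\chi_j(x_i)$ are zero, $\nabla\psi_\xi(x_i)$ lies in the range of $A(x_i)^T$, which $P(x_i)$ annihilates. ∎

Let $\Pi_k$ be the orthogonal projection onto $V_k$, and put $\Sigma_k:=S\Pi_kS^T$. The component $\xi_{k-1}$ is unrestricted in $V_k$, so in the ordering of symmetric matrices
$$D_{k-1}^2\preceq\Sigma_k\preceq\sum_jD_j^2\preceq2I.\tag{2.3}$$
With $J_k:=\Sigma_k^{-1}$, the image under $S$ of the unit ball of $V_k$ is the ellipsoid $\{\alpha:\alpha^TJ_k\alpha\le1\}$.

The space $V_{k+1}$ arises from $V_k$ by imposing one linear condition and adjoining the free component $\xi_k$. Therefore
$$\Sigma_{k+1}=(\Sigma_k-R_k)+D_k^2,\qquad 0\preceq R_k\preceq\Sigma_k,\qquad\operatorname{rank}R_k\le1.\tag{2.4}$$

We use the following quantities.

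- $\eta_k$ is the largest first coordinate on the ellipsoid, so that $\eta_k^2$ is the first diagonal entry of $\Sigma_k$.
- $\xi^k\in V_k$ is a unit vector for which $S\xi^k$ has first coordinate $\eta_k$.
- $M_k$ is the lower right $m\times m$ block of $J_k$, with eigenvalues $\frac12\le\mu_1\le\dots\le\mu_m$.
- $v_k$ is a unit eigenvector of $M_k$ for $\mu_1$.

Loosely speaking, $\eta_k$ is the amount by which the solution can still be moved, and $v_k$ is the normal direction in which the cross term is least well known. We set
$$h_k:=\epsilon_k\eta_k/3,\qquad \Gamma_k:=h_{k-1}^\sigma h_k^\tau.$$
Then $h_0=\epsilon/3$. For $k\ge1$, (2.4) gives $\eta_k^2\le\eta_{k-1}^2+h_{k-1}^4\le2\eta_{k-1}^2$. So $h_k\le2\epsilon h_{k-1}$ and $\Gamma_k\le h_{k-1}^2$.

Call stage $k$ *regular* if, at its start,
$$k\ge1,\qquad\chi_{k-1}(x_k)=1,\qquad|\psi_{\xi^k}(x_k)|\ge\eta_k/2.$$
In that case $x_k\in B_{k-1}$, and $\chi_j(x_k)=1$ for all $j<k$. Stage $k$ consists of two steps.

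*Step 1 (only if the stage is regular).* Put
$$\omega:=\chi_{-1}\zeta_{k-1}^2\ \ (\nu=1),\qquad\omega:=\zeta_{k-1}\psi_{\xi^k}\ \ (\nu=2),\qquad\omega:=\chi_{-1}\zeta_{k-1}^3\ \ (\nu=3).$$
By (2.2), $|\omega(x_k)|\ge\Gamma_k$. Replace $g$ by $g\pm\epsilon_k\omega v_k$, choosing the sign so that the new function satisfies
$$|v_k^Tg(x_k)|\ge\epsilon_k\Gamma_k.\tag{2.5}$$
If $\nu=1$, also replace $f$ by $f\mp\epsilon_k\omega U$, where $U$ is given by Lemma 2 for the old problem, $e_{k-1}$ and $v_k$.

*Step 2.* Let $c$ be the solution of the problem after Step 1. Choose a unit vector $e_k\in0\times\mathbf R^{n-m}$ orthogonal to $x_0,\dots,x_k$ and $c$. This is possible because $n-m\ge k+3$. Replace $f$ by $f-\epsilon_k\zeta_k\psi_{\xi^k}$, where $\psi_{\xi^k}$ is formed with the present $g$. Let $c_k$ be the new solution.

**Lemma 4.** *If $\epsilon$ is below an absolute constant, then all the problems constructed have the form (2.1), stage $k$ preserves the evaluations of level $\nu$ at $x_0,\dots,x_{k-1}$, and (2.2) holds for $j=k$.*

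*Proof:* We use induction on $k$. By Lemmas 2 and 3, each increment of stage $k$ has $\|\cdot\|_3$-norm at most $C16^k\epsilon_k$. For Step 2 this uses $c\in\frac12B_{k-1}$, which is verified below from Step 1 alone. The sum of these bounds over all stages is at most $C\epsilon\le\rho_0$.

Step 1 preserves function values and first derivatives at $x_i$, $i<k$, because $\omega$ and $\nabla\omega$ vanish there. It therefore preserves $P(x_i)$ and $u(x_i)$. For the second derivatives we distinguish the three levels.

- For $\nu=1$, the matrix $W(x_i,u(x_i))$ changes by $\pm\epsilon_k\big(v_k^Tu(x_i)-U(x_i)\big)\omega''(x_i)=0$.
- For $\nu=2$, Lemma 3 applies.
- For $\nu=3$, we have $\omega''(x_i)=0$.

Step 2 preserves the evaluations of all three levels, by Lemma 3.

At $c_{k-1}$ we have $|\zeta_{k-1}|\le5h_{k-1}$, $\psi_{\xi^k}=\eta_k$, and $\|\nabla\psi_{\xi^k}\|\le C$ by (2.3). Hence the values there of $\omega$, $\nabla\omega$ and, for $\nu=1$, $\nabla(\omega U)$ are at most $Ckh_{k-1}+\eta_k$ in norm. Lemma 1(ii) gives
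$$\|c-c_{k-1}\|\le C(k\epsilon_kh_{k-1}+h_k)\le C\epsilon h_{k-1}.$$
Thus $c\in\frac12B_{k-1}$ and $\psi_{\xi^k}(c)=\eta_k$.

Since $\zeta_k(c)=0$, Step 2 changes $\nabla f(c)$ by $-3h_ke_k$. By Lemma 1(iii), $\|c_k-c-3h_ke_k\|\le h_k$, so $h_k\le\zeta_k\le5h_k$ on $B_k$. Finally, every point of $B_k$ is within $C\epsilon h_{k-1}+5h_k\le h_{k-1}/2$ of $c_{k-1}$. ∎

The next lemma contains the two estimates that determine the order. The first says that information gained about the cross term slows the decrease of $\eta_k$. The second says that this decrease is limited by the least known normal direction.

**Lemma 5.** *For $1\le k<N$ there is a vector $w\in\mathbf R^m$ such that, with $\Delta:=1+w^TM_k^{-1}w$,*
$$M_{k+1}\preceq M_k+ww^T,\qquad\eta_{k+1}\ge\tfrac18h_k^2\sqrt\Delta.\tag{2.6}$$
*Moreover, with $\mu_1$ the least eigenvalue of $M_k$,*
$$\eta_{k+1}\ge\frac{\epsilon_k\Gamma_k}{3\sqrt{\mu_1}}.\tag{2.7}$$

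*Proof:* Write $\|\alpha\|_k:=(\alpha^TJ_k\alpha)^{1/2}$. By (2.4) and the Sherman-Morrison formula there is a vector $t=(t_0,w)$ with
$$J_{k+1}=(\Sigma_k+D_k^2)^{-1}+tt^T\preceq J_k+tt^T.$$
This gives the first part of (2.6). Since $tt^T\preceq J_{k+1}\preceq D_k^{-2}$, we have $|t_0|\le h_k^{-2}$ and $\|w\|\le h_k^{-1}$. Hence $\Delta\le3h_k^{-2}$.

The vector $\alpha_1:=(h_k/\eta_k)S\xi^k$ has first coordinate $h_k$ and satisfies $\|\alpha_1\|_k\le1$. By (2.3), $\|\alpha_1\|\le\sqrt2$, so $|t^T\alpha_1|\le3/h_k$. Put
$$s:=h_k\sqrt\Delta,\qquad\lambda:=s\,t^T\alpha_1/\Delta,\qquad\alpha:=s\alpha_1-\lambda\,(0,M_k^{-1}w).$$
Then $s\le\sqrt3$, $|\lambda|\le3/\sqrt\Delta$ and $t^T\alpha=\lambda$. Therefore
$$\|\alpha\|_{k+1}\le\|\alpha\|_k+|t^T\alpha|\le s+|\lambda|\sqrt{\Delta-1}+|\lambda|<8.$$
The first coordinate of $\alpha$ is $h_k^2\sqrt\Delta$, which proves (2.6).

For (2.7), note that if $\xi\in V_k$ and $\psi_\xi(x_k)=0$, then $(\xi,0)\in V_{k+1}$.

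Suppose first that stage $k$ is regular. Then $\psi_\xi(x_k)=(S\xi)(g(x_k))$ for every $\xi$. The affine function
$$\alpha:=\big(1,\ -v_k/(v_k^Tg(x_k))\big)$$
vanishes at $g(x_k)$. By (2.3) and (2.5),
$$\|\alpha\|_k\le h_{k-1}^{-2}+\frac{\sqrt{\mu_1}}{\epsilon_k\Gamma_k}\le\frac{3\sqrt{\mu_1}}{\epsilon_k\Gamma_k}.$$
Choose $\xi$ in the unit ball of $V_k$ with $S\xi=\alpha/\|\alpha\|_k$. Then $\psi_\xi(x_k)=0$, and (2.7) follows.

Suppose now that the stage is not regular, so that it leaves $g$ unchanged. It suffices to show $\eta_{k+1}\ge h_{k-1}^2/3$. Let $\xi'\in V_k$ have $\xi'_{k-1}=(1,0)$ and all other components zero, so that $\psi_{\xi'}=h_{k-1}^2\chi_{k-1}$.

If $\chi_{k-1}(x_k)=0$, the vector $\xi'$ shows that $\eta_{k+1}\ge h_{k-1}^2$. Otherwise $\lambda':=\psi_{\xi^k}(x_k)$ satisfies $|\lambda'|<\eta_k/2$, and we take
$$\xi:=\xi^k-\lambda'h_{k-1}^{-2}\xi'.$$
Then $\psi_\xi(x_k)=0$, and the first coordinate of $S\xi$ is at least $\eta_k/2$. Since $\eta_k\ge h_{k-1}^2$ by (2.3), we have $\|\xi\|\le\frac32\eta_kh_{k-1}^{-2}$. Normalizing $\xi$ gives $\eta_{k+1}\ge h_{k-1}^2/3$. ∎

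## 3. Analysis of the Order of Convergence

We first turn Lemma 5 into a lower bound for the errors. Throughout, $p=p_\nu(m)$ is the root defined by (1.2).

**Theorem 1.** *There are absolute constants $C,\rho_1>0$ with the following property. Let $0<\rho\le\rho_1$, $m\ge1$, $N\ge0$ and $n\ge m+N+3$. For every method of level $\nu$ there is a $C^\infty$ problem in $\mathcal K(m,2,\rho)$, with $n$ variables and a unique K.-T. point $x_*$, on which*
$$\|x_k-x_*\|\ge\rho^{\,Cp^k},\qquad k=0,\dots,N.$$

*Proof:* Take $\epsilon=\rho/2$ and the problem obtained after stage $N$. Its solution $x_*=c_N$ lies in every $B_k$. In particular $\|x_*\|\le5h_0\le\rho$, and by (2.2)
$$\|x_k-x_*\|\ge\zeta_k(x_*)-\zeta_k(x_k)\ge h_k.$$
It remains to bound $a_k:=\log(1/h_k)$.

For the eigenvalues $\mu_l$ of $M_k$ put $\kappa_l:=\frac12\log(2\mu_l)\ge0$, and define
$$\gamma:=p^{-m},\qquad\Omega_k:=\sum_{l=1}^mp^{-l}\kappa_l.$$
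Let $1\le k<N$, and let $\vartheta:=\frac12\log\Delta$ with $\Delta$ from Lemma 5. That lemma gives
$$a_{k+1}\le2a_k-\vartheta+d_k,\qquad a_{k+1}\le\sigma a_{k-1}+\tau a_k+\kappa_1+d_k,\tag{3.1}$$
where $d_k:=C(k+1)\log(1/\epsilon)$.

Let $\kappa'_l$ be formed in the same way from the eigenvalues of $M_k+ww^T$. Interlacing and the determinant formula for a rank one update give
$$\kappa'_l\le\kappa_{l+1}\quad(l<m),\qquad\sum_l\kappa'_l=\sum_l\kappa_l+\vartheta.$$
Hence, by (2.6),
$$\Omega_{k+1}\le\gamma\sum_l\kappa'_l+\sum_{l<m}(p^{-l}-\gamma)\kappa'_l\le p\,\Omega_k-(1-\gamma)\kappa_1+\gamma\vartheta.\tag{3.2}$$

Multiply the two inequalities (3.1) by $\gamma$ and $1-\gamma$, respectively, and add them to (3.2). Both $\vartheta$ and $\kappa_1$ cancel, and we obtain
$$a_{k+1}+\Omega_{k+1}\le\big(2\gamma+(1-\gamma)\tau\big)a_k+(1-\gamma)\sigma a_{k-1}+p\,\Omega_k+d_k.$$
With $\beta:=(1-\gamma)\sigma/p$, the equation in (1.3) says that $2\gamma+(1-\gamma)\tau+\beta=p$. Therefore
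$$\Psi_k:=a_k+\beta a_{k-1}+\Omega_k\qquad\text{satisfies}\qquad\Psi_{k+1}\le p\,\Psi_k+d_k.$$

Now $h_0=\epsilon/3$, and (2.3) gives $\eta_1\ge h_0^2$ and $M_1\preceq h_0^{-2}I$. Since $p>\sqrt2$, it follows that $\Psi_1\le C\log(1/\epsilon)$ and $\sum_kd_kp^{-k}\le C\log(1/\epsilon)$. All terms of $\Psi_k$ are nonnegative. Hence $a_k\le Cp^k\log(1/\epsilon)$ for $0\le k\le N$, which proves the theorem. ∎

We next construct a method that attains the order $p$. Let $P_*$, $H_*$ be the values of $P$, $H$ at $x_*$. Under (A), the matrices $A^+$, $P$ and $H^+=(H+I-P)^{-1}-(I-P)$ differ from their values at $x_*$ by $O(\|x-x_*\|)$. Also
$$P\nabla f=P(\nabla f+A^Tu_*)=P_*W_*(x-x_*)+O(\|x-x_*\|^2).$$
Using $H_*^+W_*P_*=P_*$, we obtain for the function (1.1)
$$\Phi(x)=x_*+T_*\,g(x)+O(\|x-x_*\|^2),\qquad T_*:=-H_*^+W_*A_*^+=P_*T_*.\tag{3.3}$$
The constants depend only on $K$. This is the Jacobian formula (3.5) of [14] for an exact reduced Hessian and a zero cross term.

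The method estimates $T_*$ from the last $m$ differences, as in the sequential secant method (see [10, Chapter 11]). To keep these differences linearly independent, it violates the constraints by small prescribed amounts in cyclically changing directions.

For a parameter $0<\theta<1$ put
$$r_k:=\theta^{\,p^k+1},\qquad\pi_k:=\theta^{\,bp^{k-1}+1},\qquad\delta_k:=r_k^2/\pi_k.$$
From now on $v_k$ denotes the coordinate vector of $\mathbf R^m$ with index $1+(k\bmod m)$. We write $g_k$, $A_k$, $P_k$ for values at $x_k$, and $\Delta g_j:=g_j-g_{j+1}$.

After one evaluation at the origin, set
$$x_k:=\pi_kA(0)^+v_k,\qquad k=0,\dots,m.$$
For $k\ge m$, determine the matrix $T_k$ from
$$T_k\,\Delta g_j=\Phi(x_j)-\Phi(x_{j+1}),\qquad j=k-m,\dots,k-1,$$
and set
$$s_k:=\Phi(x_k)-x_k-P_kT_kg_k,\qquad x_{k+1}:=x_k+s_k+A_k^+(\pi_{k+1}v_{k+1}-q_k).\tag{3.4}$$
Here $q_k$ is a second order correction:
$$q_k:=\begin{cases}0,&\nu=1,\\ \frac12g''(x_k)[P_ks_k,P_ks_k]-(X_kg_k)P_ks_k,&\nu=2,\\ \frac12g''(x_k)[s_k,s_k],&\nu=3.\end{cases}$$
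For $\nu=2$, $X_k$ is the linear map from $\mathbf R^m$ to the $m\times n$ matrices determined by
$$(X_k\Delta g_j)\,d=(A_j-A_{j+1})P_jd-g''(x_j)[P_j(x_j-x_{j+1}),P_jd]\tag{3.5}$$
for all $d\in\mathbf R^n$ and $j=k-m,\dots,k-1$. Each step requires one new evaluation of level $\nu$ and uses only the last $m+1$ evaluations.

**Theorem 2.** *For all $m$ and $K$ there is a $\theta_0>0$ such that the following holds for $0<\theta\le\theta_0$. On every problem in $\mathcal K(m,K,\theta\pi_m)$ the method (3.4) is well defined, and*
$$\|x_k-x_*\|\le\theta^{\,p^k+1},\qquad k=0,1,\dots.$$

*Proof:* The constants in $O(\cdot)$ depend only on $m$ and $K$. By (1.3), the sequence $\delta_k$ is decreasing, $\delta_k\le\theta$, and
$$\begin{gathered}\pi_k\le\theta^{(2-p)/2}r_k,\qquad\pi_{k+1}\le\theta^{1/2}\pi_k,\qquad r_k^2\le\theta r_{k+1},\\ r_k^3\le\theta\pi_{k+1},\qquad\pi_k^2\le\theta\pi_{k+1},\qquad\pi_k\delta_{k-m}=\theta r_{k+1}\quad(k\ge m).\end{gathered}\tag{3.6}$$
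The last identity is the equation that defines $p$. We prove by induction that, for small $\theta$,
$$\|x_k-x_*\|\le r_k,\qquad\|g_k-\pi_kv_k\|\le\frac{\pi_k}{4m}.\tag{3.7}$$

For $k\le m$ we have $x_k-x_*=O(\pi_k)$ and $g_k=\pi_kv_k+O(\theta\pi_m+\pi_k^2)$. So (3.7) holds for these indices.

Assume (3.7) up to an index $k\ge m$. For $j=k-m,\dots,k-1$ we then have $\|\Delta g_j/\pi_j-v_j\|\le1/(2m)$. The matrix with columns $\Delta g_j/\pi_j$ is thus within distance $\frac12$ of a permutation matrix, and its inverse has norm at most $2$. Hence $T_k$ and $X_k$ are well defined.

By (3.3), $(T_k-T_*)\Delta g_j=O(r_j^2)$, and so $T_k-T_*=O(\delta_{k-m})$. Using (3.3) again, together with (3.6), we get
$$x_k+s_k-x_*=(T_*-P_kT_k)g_k+O(r_k^2)=O(\pi_k\delta_{k-m}+r_k^2)=O(\theta r_{k+1}).\tag{3.8}$$
In particular $s_k=O(r_k)$. By construction, $A_ks_k=-g_k$.

We claim that
$$\tfrac12g''(x_k)[s_k,s_k]-q_k=O(\theta\pi_{k+1}).\tag{3.9}$$
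For $\nu=3$ the left side is zero. For $\nu=1$ it is $O(r_k^2)$, and $r_k^2=\theta\pi_{k+1}$.

For $\nu=2$, define $X_*$ by $(X_*y)d:=g''(x_*)[A_*^+y,P_*d]$. Since
$$(I-P_j)(x_j-x_{j+1})=A_*^+\Delta g_j+O(r_j^2),$$
the right side of (3.5) equals $(X_*\Delta g_j)d+O(r_j^2\|d\|)$. Hence $X_k-X_*=O(\delta_{k-m})$. Substituting $s_k=P_ks_k-A_k^+g_k$, we find that the left side of (3.9) is
$$O(\delta_{k-m}\pi_kr_k+\pi_kr_k^2+\pi_k^2).$$
This is $O(\theta\pi_{k+1})$ by (3.6), because $r_kr_{k+1}=\theta\pi_{k+1}$ at this level. So (3.9) holds in all cases.

In all cases we also have $q_k=O(r_k^2)$. Therefore (3.4) and (3.8) give
$$x_{k+1}-x_*=O(\theta r_{k+1}+\pi_{k+1}).$$
Taylor expansion at $x_k$, with (A)3) and (3.9), gives
$$\begin{aligned}g_{k+1}&=\pi_{k+1}v_{k+1}-q_k+\tfrac12g''(x_k)[s_k,s_k]+O(r_k^3+r_k\pi_{k+1})\\&=\pi_{k+1}v_{k+1}+O(\theta\pi_{k+1}).\end{aligned}$$
By (3.6), these two estimates imply (3.7) for $k+1$ if $\theta$ is below a bound depending only on $m$ and $K$. ∎

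Let $E_N$ be the infimum, over all methods of level $\nu$, of the supremum over $\mathcal K(m,K,\rho)$ of the error of the point produced after $N$ evaluations. The two theorems together determine its rate of decrease.

**Theorem 3.** *Let $\nu\in\{1,2,3\}$, $m\ge1$ and $K\ge2$. For every sufficiently small $\rho>0$ there are constants $c_1,c_2>0$ such that*
$$\exp(-c_2p^N)\le E_N\le\exp(-c_1p^N),\qquad N=0,1,\dots.$$
*Consequently, the least number of evaluations with which a deterministic method of level $\nu$ can guarantee accuracy $\delta$ on $\mathcal K(m,K,\rho)$ is*
$$\frac{\log\log(1/\delta)}{\log p_\nu(m)}+O(1),\qquad\delta\to0.$$

**Remarks:** 1. By (1.2), $0<p_\nu(m)-p_\infty\le1/(p_\infty^m-1)$. At level 1, memory thus improves on the order $\sqrt2$ of the iteration (1.1) for every $m$, but the best possible improvement decreases geometrically with $m$.

2. Theorem 1 covers every choice of SQP matrices and stepsizes made from the given information. The method of Theorem 2 is a perturbed SQP method: $s_k$ satisfies the linearized constraints, while the last term of (3.4) deliberately does not. We do not claim that the order $p$ is attained without this term.

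3. The lower bound is for deterministic methods and for a class defined by Lipschitz bounds on the second derivatives. The problems of Theorem 1 are $C^\infty$, but we assert no bound on their fourth derivatives that is uniform in $N$.

*Proof:* Theorem 1 gives $E_N\ge\rho^{Cp^N}$ for $\rho\le\rho_1$. Fix $\theta=\theta_0$ and let $\rho\le\theta\pi_m$. The method of Theorem 2 produces $x_{N-1}$ after at most $N$ evaluations, including the one at the origin. Hence $E_N\le\theta^{p^{N-1}}$ for $N\ge1$, while $E_0\le\rho\le\theta$. Taking logarithms twice gives the last assertion. ∎
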